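\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf Estimating survival-incorporated quantiles when death conceals
treatment discontinuation: the exact minimax risk over all monitoring designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Death truncates the treatment history as well as the clinical outcome. A participant who stops treatment and dies before the next visit cannot be told apart from one who died on treatment. We determine how accurately a survival-incorporated quantile under sustained treatment can nevertheless be estimated, when $N$ participants receive on average $K$ checks of their treatment status between scheduled visits. The hazards are nonparametric, mortality may depend on the time since stopping, and discrete time-varying confounders are allowed. Over all randomized adaptive monitoring designs and all estimators, the local minimax mean squared error is asymptotic to
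\[
\frac{1}{Nh^2}\Big(V+\frac{3B^2}{4\pi^2}\,\frac{\log^2N}{K}\Big),
\]
where $V/h^2$ is the efficiency bound under continuous observation and $B$ is explicit. Thus order $\log^2N$ checks per participant are necessary and sufficient for root-$N$ estimation. No finite amount of smoothness lowers this order, and a common schedule of checks needs at least order $\sqrt N$. The bound is attained by an asymptotically normal inverse probability weighted quantile, based on bursts of checks with nearly log-uniform spacing. If a check also reveals the date of stopping, $3\log^2N/(4\pi^2)$ is replaced by $(\log N)/2$. The results extend to treatment contrasts and to the incidence of an illness that death may conceal.
\end{abstract}

\section{Introduction}

\subsection{Background}

An outcome measured at the end of follow-up does not exist for participants who die first. One remedy ranks death below every value of the outcome and reports a quantile of the resulting composite, the survival-incorporated quantile (Xiang et al., 2023). Xiang et al.\ (2024) estimate it from observational data by inverse probability of treatment weighting (IPTW). They prove consistency for time-varying treatments and root-$N$ asymptotic normality for point treatments. A participant who dies is weighted according to the treatment received up to death.

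These weights presuppose that treatment up to death is known. In many cohorts treatment is recorded only at visits, and only the living attend visits. Someone who stops treatment and survives is identified at the next visit. Someone who stops and then dies is not. The treatment history is therefore incomplete for exactly the participants whom the survival-incorporated quantile was introduced to count.

Causal methods in continuous time take the treatment path as observed (Lok, 2008; R{\o}ysland, 2011; Rytgaard et al., 2022). Methods for data collected at visits restrict treatment changes to visit times (for example, D\'iaz, 2026) or impose further structure on the process between visits (Zhang et al., 2011). The closest work concerns illness--death models with interval-censored illness, in which illness status at death is missing. Joly et al.\ (2002), Frydman and Szarek (2009), and Boruvka and Cook (2016) give likelihood methods for a given visit process under a Markov assumption. For a treatment, that assumption excludes withdrawal effects and benefits that wear off gradually. To our knowledge, the best attainable accuracy without it has not been determined, even as a rate.

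We determine this accuracy, including the constant, optimizing over both the monitoring design and the estimator. The result rests on the identity
\begin{equation}\label{eq:kappa}
\int_0^\infty \frac1\Delta\log^2\Big(1+\frac{\Delta}{g}\Big)\,dg=\frac{\pi^2}{3}
\qquad\text{for every }\Delta>0 .
\end{equation}
Consider a perturbation that adds deaths at lag $u$ after stopping, with density proportional to $1/u$. Up to a factor, the left side of \eqref{eq:kappa} is the information about this perturbation in a check made $\Delta$ after the previous one. It does not depend on $\Delta$, so no way of spacing the checks can increase it. Yet the effect of the perturbation on the quantile grows like $\int du/u$. The same logarithmic kernel, used as a weight, gives an estimator that attains the resulting bound.

Several ideas come from elsewhere. Sharing effort across scales at the price of a squared logarithm is familiar from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). The role of close inspection times in interval censoring was studied by Birg\'e (1999) and Geskus and Groeneboom (1999). The single logarithm that arises with reported dates resembles the one in Wicksell's problem (Groeneboom and Jongbloed, 1995). Armstrong (2022) gives efficiency bounds over adaptive designs in regular problems.

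\subsection{Motivating clinical question}

Xiang et al.\ (2024) study cognitive change over eight years in the Long Life Family Study (LLFS). Their question is what would have happened had participants stayed on statins, or off statins, for the whole period. Statin use was recorded at years 0, 3, and 6, and a participant who died is classified by the use recorded before death. This answers the question if use changes only at visits. If people also stop between visits, and stopping affects mortality, then some deaths attributed to sustained use are consequences of stopping.

This raises two questions. How often must treatment status be checked for the effect of sustained use to be estimable at the usual rate? And when should the checks take place?

Section 2 describes the model and the class of designs. Section 3 constructs a design and an estimator. Section 4 states the main results, and Section 5 applies them to treatment contrasts and illness incidence. Section 6 discusses limitations. The proofs are in the Appendix.

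\section{Setting, definition, and assumptions}

\subsection{Setting and notation}

There are $N$ independent participants with a common law $P$, and scheduled visits at times $0,1,\dots,J$, with $J$ fixed. Visit $k<J$ records a covariate $L_k$ with finitely many values. Visit $J$ records an outcome $Y\in[0,1]$. Every visit records treatment status, and death times are known exactly. The composite outcome $\tilde Y$ equals $Y$ for survivors and $-1$ otherwise.

Fix a regimen $a$, such as ``always treat'' or ``never treat''. Departure from the regimen is permanent. It may occur at a visit, after the covariate is recorded, and is then observed. This includes receiving the other treatment at baseline. It may also occur between visits.

A \emph{stratum} is a covariate history $c=(l_0,\dots,l_k)$ with $k<J$. A participant \emph{enters} $c$ by leaving visit $k$ alive, on the regimen, and with that history. Let $p_c$ be the probability of entering $c$. Within a stratum, time $t\in[0,1]$ is measured from visit $k$. Let $T$ be the time of death and $R$ the time of departure, with $R=\infty$ if there is no departure before death or the next visit. An entrant \emph{completes} $c$ if $R\wedge T>1$. Among those who complete $c$, the next covariate, or the outcome if $k=J-1$, has law $Q_c$.

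Let $\lambda_c(t)$ be the hazard of departure, $\mu_c(t)$ the hazard of death on the regimen, and $\nu_c(r,t)$ the hazard of death at $t$ after departure at $r$. Put
\[
S_c(t)=e^{-\int_0^t(\lambda_c+\mu_c)},\qquad
f^\circ_c(t)=S_c(t)\mu_c(t),\qquad
f_c(r,t)=S_c(r)\lambda_c(r)\nu_c(r,t)e^{-\int_r^t\nu_c(r,x)dx}.
\]
Among entrants, $f_c^\circ$ is the subdensity of death on the regimen and $f_c$ is the subdensity of $(R,T)$ on $0<r<t\le1$. Write $M_c=\int_0^1\mu_c=\int_0^1f_c^\circ/S_c$.

Let $Z$ consist of the death time and everything recorded at scheduled visits. The complete data $X$ consist of $Z$ and the departure time. Only $Z$ is observed automatically. In addition, the investigator may \emph{check} a living participant at any time. We consider two cases.
\begin{itemize}
\item A \emph{status check} reveals whether the participant has departed.
\item A \emph{date check} also reveals the time of departure, if there has been one.
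\end{itemize}

\begin{definition}[Design]
A design is a measurable rule that decides whom to check and when, using an independent random seed and everything observed so far on all participants. Participants may be followed concurrently or one after another. The design has budget $K$ over a set of laws if the expected total number of checks is at most $NK$ under each of them.
\end{definition}

The budget $K=K_N$ is bounded away from zero throughout.

\subsection{Definition of the quantile under sustained treatment}

Define, backwards in time,
\begin{equation}\label{eq:g}
H_c(y)=e^{-M_c}\int H_{\rm next}(y)\,dQ_c,\qquad H(y)=E\{H_{(L_0)}(y)\},\qquad y\in[-1,1].
\end{equation}
Here $H_{\rm next}(y)$ is $H_{(c,L_{k+1})}(y)$ if $k<J-1$, and $\one_{Y>y}$ if $k=J-1$. This is the g-formula (Robins, 1986) for $P(\tilde Y^{(a)}>y)$, where $\tilde Y^{(a)}$ is the composite outcome had the participant followed $a$ at all times.

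\begin{definition}[Survival-incorporated quantile]
For $\tau\in(0,1)$, $q(P)=\inf\{y\ge-1:H(y)\le1-\tau\}$.
\end{definition}

With baseline covariates only, an analysis that places every departure at a visit replaces $e^{-M_c}$ in \eqref{eq:g} by the probability that an entrant survives the interval. That probability is smaller than $e^{-M_c}$ if departure raises the hazard of death.

\subsection{Assumptions}

\begin{assumption}[Consistency and no unmeasured confounding]
Until departure, the observed path equals the counterfactual path under $a$. Given that counterfactual path, the probability of departure at a visit and the hazard of departure between visits depend only on time and the recorded covariate history.
\end{assumption}

Assumption 1 gives \eqref{eq:g} its causal meaning and is not otherwise used. The other assumptions concern a reference law $P_0$, with $q_0=q(P_0)$.

\begin{assumption}[Positivity]
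$p_c>0$ for every history $c$ with which a participant can reach a visit alive and on the regimen. Other histories are ignored.
\end{assumption}

\begin{assumption}[Continuity]
The hazards $\lambda_c$ and $\mu_c$ are continuous and positive on $[0,1]$, and $\nu_c$ is continuous and positive on $0\le r\le t\le1$. Moreover, $q_0\in(0,1)$, the outcome laws $Q_c$ have continuous densities near $q_0$, and $h=-H'(q_0)>0$.
\end{assumption}

Risk is measured over the neighborhood $\U_\eta=\{P:|dP/dP_0-1|\le\eta\}$ of complete-data laws. The minimax risk is
\[
\mathcal R_N(\eta)=\inf\ \sup_{P\in\U_\eta}E_P\{\hat q-q(P)\}^2,
\]
where the infimum is over all designs with budget $K$ over $\U_\eta$ and all estimators.

\section{Estimation from bursts of checks}

\subsection{The design}

Let
\[
\ell=\tfrac12\log N,\qquad \delta=\frac1{\ell\sqrt{NK}},\qquad
\ell_\delta=\log(1+1/\delta),\qquad m=\lceil\ell^{1/4}\rceil,\qquad K_0=K/\sqrt\ell .
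\]
A \emph{burst} with start $x$ and spacing $\Delta$ is the set of times $x,x+\Delta,\dots,x+m\Delta$. For status checks the spacing has the probability law
\[
\gamma(d\Delta)=\frac{\one_{\Delta>\delta}\,d\Delta}{\ell_\delta\,\Delta(1+\Delta)} .
\]
For date checks, $\gamma$ is the point mass at $\ell^{-1/2}$.

Choose positive continuous functions $\rho_c$ on $[0,1]$, and extend them by their endpoint values to $\mathbb R$. For each entrant of $c$, independently of everything else, plan
\begin{enumerate}
\item bursts $(x,\Delta)$ from a Poisson process on $\mathbb R\times(0,\infty)$ with intensity $(K/m)\rho_c(x)\,dx\,\gamma(d\Delta)$;
\item \emph{single} checks from a Poisson process of rate $K_0$ on $(0,1)$.
\end{enumerate}
A planned check is carried out if it falls in $(0,1)$ and the participant is alive and not yet known to have departed. Since departure is permanent, the status at every planned time before $T\wedge1$ is then known. Times before 0 count as on the regimen.

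\subsection{The estimator}

Consider an entrant who dies at $T\le1$. A burst \emph{brackets} the departure if
\[
x+(j-1)\Delta<R\le x+j\Delta<T\qquad\text{for some }j\in\{1,\dots,m\}.
\]
This event is observed. For such a burst let $g=T-x-j\Delta$ and $u=T-R$, and define
\begin{equation}\label{eq:w}
w=\begin{cases}
\dfrac{3\ell_\delta}{\pi^2}\Big(1+\dfrac1\Delta\Big)\log\Big(1+\dfrac\Delta g\Big)&\text{for status checks,}\\[10pt]
\one_{u>\delta}/\min(u,\Delta)&\text{for date checks.}
\end{cases}
\end{equation}
Let $W$ be the sum of $w/\{K\rho_c(x)\}$ over the bracketing bursts, with $W=0$ for those who survive the interval. Although the checks may miss a departure shortly before death, $W$ is nearly unbiased for $\one_{R<T\le1}$ (Lemma 3).

Let $n_c$ be the number of entrants. Divide $[0,1]$ into bins of length $b=1/\lceil\sqrt{NK_0}\rceil$. On each bin, let $\hat S_c$ be the number of single checks that found an entrant alive and on the regimen, divided by $n_cK_0b$. Define
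\begin{equation}\label{eq:Mhat}
\hat M_c=\frac1{n_c}\sum_{i\text{ dies in }c}\frac{1-W_i}{\hat S_c(T_i)} .
\end{equation}
Let $n_c^-$ count those who reach the visit alive and on the regimen with history $c$, and let $n_c^+$ count those who complete $c$. A participant who completes all $J$ intervals receives the weight
\[
\Omega_i=\prod_{c\text{ entered by }i}\frac{n_c^-}{n_c^+}\,e^{-\max(\hat M_c,0)},
\]
which estimates the inverse probability of never departing. Summing over these participants, set
\[
\hat H(y)=\frac1N\sum_i\Omega_i\one_{Y_i>y},\qquad
\hat q=\inf\{y\ge-1:\hat H(y)\le1-\tau\}.
\]
Set $\hat q=0$ if a denominator vanishes. The products telescope, so $\hat H$ is also \eqref{eq:g} evaluated at $\max(\hat M_c,0)$ and the empirical laws of the covariates and outcome.

\section{Statistical properties and the minimax risk}

Assumptions 2 and 3 hold in all statements. Theorem 1 shows that conventional schedules require polynomially many checks. Its proof is in Appendix A.2.

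\begin{theorem}[Limits of conventional schedules]
Fix $\eta,\varepsilon>0$ and let $K\ge1$. There is $c_0>0$, not depending on $N$ or $K$, for which the following hold.
\begin{enumerate}
\item[(i)] If all checks are made at $K$ or fewer fixed follow-up times, then $q$ is not identified, even with date checks. Every estimator has maximal mean squared error over $\U_\eta$ at least $c_0K^{-2}$.
\item[(ii)] Suppose a design with budget $K$ uses status checks, each at least $\varepsilon/K$ after the participant's previous check or visit. Then every estimator has maximal mean squared error over $\U_\eta$ at least $c_0(NK^2)^{-2/3}$.
\end{enumerate}
\end{theorem}

Root-$N$ estimation thus needs $K$ of order at least $N^{1/2}$ in case (i) and $N^{1/4}$ in case (ii).

To state the main results, let $v_c$ be the g-formula probability of being alive with history $c$. Let $d_c=v_cH_c(q_0)$, so that $\partial H(q_0)/\partial M_c=-d_c$. The complete-data influence function of $H(y)$ is
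\begin{equation}\label{eq:phi}
\varphi_y=H_{(L_0)}(y)-H(y)+\sum_{c\text{ entered}}\frac{v_c}{p_c}
\Big[\frac{\one_{R\wedge T>1}}{S_c(1)}\{e^{-M_c}H_{\rm next}(y)-H_c(y)\}-H_c(y)\xi_c\Big],
\end{equation}
where
\[
\xi_c=\frac{\one_{T<R,\,T\le1}}{S_c(T)}-\int_0^{R\wedge T\wedge1}\frac{f_c^\circ}{S_c^2}.
\]
With everything evaluated at $P_0$, write $\varphi=\varphi_{q_0}$ and define
\[
V=E\varphi^2,\qquad
B=\sum_cd_c\int_0^1\sqrt{\lambda_c(t)\nu_c(t,t)}\,dt,\qquad
\Gamma_N=\begin{cases}3\ell^2/\pi^2&\text{for status checks,}\\ \ell&\text{for date checks.}\end{cases}
\]
Both $V$ and $B$ are positive. Theorem 2 gives the limit law of the estimator and is proved in Appendix A.3.

\begin{theorem}[Asymptotic normality]
Let $K\le\ell^3$, and let the data have law $P_N\in\U_{\eta_N}$ with $\eta_N\to0$. The design of Section 3 makes $K\{\sum_cp_c\int_0^1\rho_cS_c+o(1)\}$ checks per participant in expectation, and
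\[
\frac{\sqrt N\,h\,\{\hat q-q(P_N)\}}{(V+B_\rho^2\,\Gamma_N/K)^{1/2}}\ \overset{\mathcal D}{\to}\ N(0,1),
\qquad
B_\rho^2=\sum_c\frac{d_c^2}{p_c}\int_0^1\frac{\lambda_c(t)\nu_c(t,t)}{S_c(t)\rho_c(t)}\,dt .
\]
The second moment of the left side converges to 1.
\end{theorem}

By the Cauchy--Schwarz inequality, $B_\rho\ge B$ whenever $\sum_cp_c\int\rho_cS_c=1$. Equality holds for the Neyman-type allocation
\[
\rho_c^*(t)=\frac{d_c\sqrt{\lambda_c(t)\nu_c(t,t)}}{B\,p_cS_c(t)} .
\]
Theorem 3, the main result, shows that no other design or estimator does better. Appendix A.4 proves it together with Theorem 4.

\begin{theorem}[Exact minimax risk]
Let $\sigma_N^2=V+B^2\Gamma_N/K$. For either kind of check and every sequence of budgets bounded away from zero,
\[
\lim_{\eta\to0}\liminf_{N\to\infty}\frac{Nh^2\,\mathcal R_N(\eta)}{\sigma_N^2}
=\lim_{\eta\to0}\limsup_{N\to\infty}\frac{Nh^2\,\mathcal R_N(\eta)}{\sigma_N^2}=1 .
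\]
\end{theorem}

With status checks, a bounded budget gives the rate $(\log N)/\sqrt N$. The root-$N$ rate is attainable if and only if $\liminf K/\log^2N>0$. Checking is as efficient as continuous observation if and only if $K/\log^2N\to\infty$. With date checks the threshold is $\log N$.

The threshold is not caused by rough hazards. For an integer $\alpha\ge0$, let $\U_\eta^\alpha$ contain the laws in $\U_\eta$ for which every $p_cf_c$ and $p_cf^\circ_c$ is within $\eta$ of its value under $P_0$ in the $C^\alpha$ norm. Let $\mathcal R_N^\alpha(\eta)$ be the minimax risk over this class.

\begin{theorem}[Smoothness does not change the threshold]
Suppose the hazards of $P_0$ are infinitely differentiable. Let $\Gamma_{N,\alpha}$ be $\Gamma_N$ with $\ell$ replaced by $\ell/(\alpha+1)$. For every $\eta>0$,
\[
\liminf_{N\to\infty}\frac{Nh^2\,\mathcal R^\alpha_N(\eta)}{V+B^2\Gamma_{N,\alpha}/K}\ge1 .
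\]
\end{theorem}

\section{Application: treatment contrasts and illness before death}

The LLFS question compares two regimens. Mark the quantities belonging to regimen $a\in\{0,1\}$ by a superscript.

\begin{corollary}[Treatment contrast]
Suppose the two regimens differ at baseline and both satisfy Assumptions 2 and 3. In the sense of Theorem 3, the minimax risk for $q^{(1)}-q^{(0)}$ is asymptotic to
\[
\frac1N\Big\{\Var\Big(\frac{\varphi^{(1)}}{h^{(1)}}-\frac{\varphi^{(0)}}{h^{(0)}}\Big)
+\Big(\frac{B^{(1)}}{h^{(1)}}+\frac{B^{(0)}}{h^{(0)}}\Big)^2\frac{\Gamma_N}K\Big\}.
\]
\end{corollary}

The time $R$ can also be read as the onset of an irreversible illness, such as dementia, that is diagnosed only in the living. This is the setting of Joly et al.\ (2002), here without the Markov assumption.

\begin{corollary}[Incidence of illness]
Suppose there is one stratum, entered by everyone, with continuous positive hazards. In the sense of Theorem 3, the minimax risk for $\iota=P(R<T\wedge1)$ is asymptotic to
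\[
\frac1N\Big\{\iota(1-\iota)+\Big(\int_0^1S(t)\sqrt{\lambda(t)\nu(t,t)}\,dt\Big)^2\frac{\Gamma_N}K\Big\}.
\]
\end{corollary}

Both corollaries are proved in Appendix A.5.

\section{Discussion}

The treatment history lost at death adds one explicit term to the variance of a survival-incorporated quantile. That term depends on the hazard of departure and the hazard of death just after departure. With suitably timed checks, a logarithmic budget removes a problem for which a common schedule needs a polynomial one. The gaps involved need not be impractically short. For $N=2000$, $K=1$, and visits three years apart, $\delta$ corresponds to about six days.

The results have limits. They are asymptotic, the remainder terms decrease slowly, and we have not studied finite-sample performance. The allocation $\rho^*$ depends on $P_0$, as is usual for locally optimal designs. By Theorem 2, a wrong guess changes the constant but leaves the rate and the centering intact. Theorem 4 settles the threshold under smoothness, but we have not shown that its constant is attained. Finally, covariates are discrete and departure is permanent, and Assumption 1 excludes departures prompted by a decline that no visit has recorded.

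\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Armstrong, T.~B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Birg\'e, L. (1999). Interval censoring: a nonasymptotic point of view. \emph{Math. Methods Statist.} 8, 285--298.

Boruvka, A. and Cook, R.~J. (2016). Sieve estimation in a Markov illness-death process under dual censoring. \emph{Biostatistics} 17, 350--363.

D\'iaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

Frydman, H. and Szarek, M. (2009). Nonparametric estimation in a Markov ``illness--death'' process from interval censored observations with missing intermediate transition status. \emph{Biometrics} 65, 143--151.

Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. \emph{Ann. Statist.} 27, 627--674.

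Giles, M.~B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 607--617.

Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Groeneboom, P. and Jongbloed, G. (1995). Isotonic estimation and rates of convergence in Wicksell's problem. \emph{Ann. Statist.} 23, 1518--1542.

Joly, P., Commenges, D., Helmer, C. and Letenneur, L. (2002). A penalized likelihood approach for an illness--death model with interval-censored data: application to age-specific incidence of dementia. \emph{Biostatistics} 3, 433--443.

Lok, J.~J. (2008). Statistical modeling of causal effects in continuous time. \emph{Ann. Statist.} 36, 1464--1507.

Rhee, C.-H. and Glynn, P.~W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7, 1393--1512.

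R{\o}ysland, K. (2011). A martingale approach to continuous-time marginal structural models. \emph{Bernoulli} 17, 895--915.

Rytgaard, H.~C., Gerds, T.~A. and van der Laan, M.~J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. \emph{Ann. Statist.} 50, 2469--2491.

Xiang, Q., Bosch, R.~J. and Lok, J.~J. (2023). The survival-incorporated median vs the median in the survivors or in the always-survivors: what are we measuring? And why? \emph{Stat. Med.} 42.

Xiang, Q., Sebastiani, P., Perls, T.~T., Andersen, S.~L., Ukraintseva, S., Thinggaard, M. and Lok, J.~J. (2024). Estimating treatment effects from observational data under truncation by death using survival-incorporated quantiles. arXiv:2407.00846.

Zhang, M., Joffe, M.~M. and Small, D.~S. (2011). Causal inference for continuous-time processes when covariates are observed only at discrete times. \emph{Ann. Statist.} 39, 131--173.

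\endgroup

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}

The letter $C$ denotes constants that do not depend on $N$, $K$, or the check times. Write $\Gamma=\Gamma_N$, $\kappa=\pi^2/3$, and $\omega(x)=\log(1+1/x)$. The substitution $y=\omega(x)$ and integration by parts give
\[
\int_0^\infty\omega(x)^2dx=\int_0^\infty\frac{2y}{e^y-1}\,dy=\kappa,
\]
which proves \eqref{eq:kappa}.

If $P\in\U_\eta$, then $p_c,S_c,f_c,f_c^\circ,Q_c$, and $M_c$ are within a factor $1+O(\eta)$ of their values under $P_0$. Hence, for small $\eta$, $q(P)=q_0+O(\eta)$ and $H(q(P))=1-\tau$. Also, $H$ is Lipschitz near $q_0$, with slope $-h+o(1)$ as $\eta\to0$ and $y\to q_0$.

\subsection{Submodels and their information}

For a bounded function $s(X)$ with $E_0s=0$, let $dP_\theta=(1+\theta s)\,dP_0$. The chain rule applied to \eqref{eq:g} and $M_c=\int f_c^\circ/S_c$ gives
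\begin{equation}\label{eq:grad}
\partial_\theta H_\theta(y)=E_0(\varphi_{y,\theta}\,s),
\end{equation}
where $\varphi_{y,\theta}$ is \eqref{eq:phi} evaluated at $P_\theta$. Write $q_\theta=q(P_\theta)$. Since $H_\theta(q_\theta)=1-\tau$, each difference quotient of $q_\theta$ is an average of \eqref{eq:grad}, at some $y$ near $q_0$, divided by an average of $-H'$. In particular, $q_\theta$ is Lipschitz in $\theta$.

We use the van Trees inequality (Gill and Levit, 1995) with the prior density $\theta_0^{-1}\cos^2\{\pi\theta/(2\theta_0)\}$. Suppose that on $[-\theta_0,\theta_0]$ the data have a positive density that is smooth in $\theta$, with Fisher information $I(\theta)$, and that $q_\theta$ is Lipschitz and increasing. Then every estimator satisfies
\begin{equation}\label{eq:vt}
\sup_{|\theta|\le\theta_0}E_\theta(\hat q-q_\theta)^2\ge
\frac{(\operatorname{ess\,inf}\partial_\theta q_\theta)^2}{\sup I(\theta)+\pi^2/\theta_0^2}.
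\end{equation}

Given bounded functions $e_c(r,t)\ge0$ on $0<r<t\le1$, define the \emph{transfer score}
\[
z(X)=\begin{cases}
e_c(R,T)/f_c(R,T)&\text{for a death in $c$ after departure,}\\
-\int_0^Te_c(r,T)\,dr\,/f_c^\circ(T)&\text{for a death in $c$ on the regimen,}\\
0&\text{otherwise,}
\end{cases}
\]
with $f_c$ and $f_c^\circ$ taken under $P_0$. It turns deaths on the regimen into deaths after departure without changing their times, so $E_0(z\mid Z)=0$.

\begin{lemma}
With $p_c^0$ evaluated at $P_0$ and the other quantities on the right at $P_\theta$,
\[
E_0(\varphi_{y,\theta}\,z)=\sum_c\frac{p_c^0}{p_c}\,v_cH_c(y)\iint e_c(r,t)D_c(r,t)\,dr\,dt,
\qquad \frac1{S_c(r)}\le D_c(r,t)\le\frac1{S_c(t)} .
\]
\end{lemma}

\noindent\emph{Proof.} Change a death on the regimen at $t$ into a departure at $r$ followed by death at $t$. In \eqref{eq:phi} only $\xi_c$ changes, and it decreases by $D_c(r,t)=1/S_c(t)-\int_r^tf_c^\circ/S_c^2$. The bounds follow from $0\le f_c^\circ\le-S_c'$. \hfill$\square$

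\medskip
Now fix a design, and let $O$ be the whole record, including the seed. Fix the seed and the complete data $X_{-i}$ of all participants other than $i$. While $i$ is alive in stratum $c$ and has not been found off the regimen, the record does not otherwise depend on $X_i$. So $i$ is checked at nonrandom times $0<t_1<\dots<t_n<1$, which depend on $c$, the seed, and $X_{-i}$. There are almost surely finitely many, because the budget is finite and $p_cS_c(1)>0$. Put $t_0=0$, $t_{n+1}=1$, and
\[
k_i=\sum_cp_c\sum_{j=1}^nS_c(t_j),
\]
evaluated at $P_0$. Write $E^{(i)}$ for integration over $X_i\sim P_0$ with the seed and $X_{-i}$ fixed. The record reveals $Z_i$ and an interval, possibly a point, containing the departure time. Let $\bar s_i$ be the mean of $s$ under the $P_0$-conditional law of $X$ given $Z=Z_i$, restricted to that interval.

\begin{lemma}
Suppose $|\theta s|\le\eta'<1$, and that the design has budget $K$ under $P_\theta$. The record has likelihood ratio $\prod_i(1+\theta\bar s_i)$, and
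\begin{equation}\label{eq:info}
I(\theta)\le\frac1{1-\eta'}\sum_iE_\theta\big[E^{(i)}\bar s_i^2\big],
\qquad \sum_iE_\theta k_i\le\frac{NK}{1-\eta'} .
\end{equation}
For a transfer score, let $e_{cj}(t)$ and $f_{cj}(t)$ be the integrals of $e_c(r,t)$ and $f_c(r,t)$ over $t_{j-1}<r\le t_j$. With status checks,
\begin{align}
E^{(i)}\bar z_i^2&\le\sum_cp_c\sum_{j=1}^n\Big\{\int_{t_j}^1\frac{e_{cj}(t)^2}{f_{cj}(t)}\,dt
+C\int_{t_j}^{t_{j+1}}\Big(\int_0^{t_j}e_c(r,t)\,dr\Big)^2dt\Big\},\label{eq:z2}\\
E^{(i)}|\bar z_i|&\le2\sum_cp_c\sum_{j=1}^n\int_{t_j}^1e_{cj}(t)\,dt .\label{eq:z1}
\end{align}
With date checks the same bounds hold with $e_{cj}^2/f_{cj}$ replaced by $\int_{t_{j-1}}^{t_j}e_c^2/f_c\,dr$.
\end{lemma}

\noindent\emph{Proof.} Fix the seed, $X_{-i}$, and $Z_i$. The departure times that produce a given record are exactly those in the revealed interval. Hence the law of $X_i$ given $(O,X_{-i})$ is its law given $Z_i$, restricted to that interval. This depends on $O$ alone. So the $X_i$ are conditionally independent given $O$ under every $P_\theta$, and the likelihood ratio follows.

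Let $s_\theta=s/(1+\theta s)$ be the complete-data score. By independence and conditional independence,
\begin{align*}
I(\theta)&=\Var_\theta\sum_is_\theta(X_i)-E_\theta\Var_\theta\Big\{\sum_is_\theta(X_i)\Bigm|O\Big\}\\
&=\sum_iE_\theta\big[E_\theta\{s_\theta(X_i)\mid O\}^2\big]
=\sum_iE_\theta\Big[E^{(i)}\frac{\bar s_i^2}{1+\theta\bar s_i}\Big].
\end{align*}
The last step uses $E_\theta\{s_\theta(X_i)\mid O\}=\bar s_i/(1+\theta\bar s_i)$. Given the seed and $X_{-i}$, the check at $t_j$ is made with $P_\theta$-probability at least $(1-\eta')p_cS_c(t_j)$. This proves \eqref{eq:info}.

Next, $\bar z_i=0$ unless $i$ dies in a stratum it has entered. A death in $c$ at $t>t_j$ with departure first seen at $t_j$ has density $p_cf_{cj}(t)$, and then $\bar z_i=e_{cj}/f_{cj}$. With date checks, $\bar z_i=e_c/f_c$ on this event. A death at $t\in(t_j,t_{j+1}]$ with no departure seen has density $p_c\{f_c^\circ(t)+\int_{t_j}^tf_c\,dr\}$, and then
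\[
\bar z_i=-\frac{\int_0^{t_j}e_c(r,t)\,dr}{f_c^\circ(t)+\int_{t_j}^tf_c(r,t)\,dr}.
\]
This vanishes for $j=0$, and the denominator is bounded below. Integration gives \eqref{eq:z2}. The positive and negative parts of $\bar z_i$ have equal means, which gives \eqref{eq:z1}. \hfill$\square$

\subsection{Proof of Theorem 1: conventional schedules}

We may assume that $\eta$ is small. In both parts we take $s=z$ with $0\le e_c=e\le1$. Then $z$ is bounded by a constant, and $P_\theta\in\U_\eta$ for $|\theta|\le\theta_0$ with $\theta_0>0$ fixed. Since $\sum_cv_cH_c(y)=JH(y)$ and $D_c\ge1$, Lemma 1 gives $\partial_\theta q_\theta\ge C^{-1}\iint e$.

(i) Mark the positions in $(0,1)$ of all the permitted check times. Let $e(r,t)=1$ if no marked point lies in $[r,t)$, and $e(r,t)=0$ otherwise. By \eqref{eq:z1}, $\bar z_i=0$, so the law of the record does not depend on $\theta$. There are at most $K+1$ gaps, so $\iint e\ge1/\{2(K+1)\}$. Thus $P_0$ and $P_{\theta_0}$ are indistinguishable, and their quantiles differ by at least $1/(CK)$.

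(ii) Let $u_0=(NK^2)^{-1/3}$ and $e(r,t)=\one_{t-r\le u_0}$, so that $\iint e\ge u_0/2$. In \eqref{eq:z2} the integrals of $e$ over $r$ are at most $u_0$ and vanish for $t>t_j+u_0$. Also $f_{cj}\ge1/(CK)$. Hence $E^{(i)}\bar z_i^2\le CKu_0^3k_i$, and $I(\theta)\le CNK^2u_0^3=C$. Now \eqref{eq:vt} gives the lower bound $u_0^2/C$. \hfill$\square$

\subsection{Proof of Theorem 2: asymptotic normality}

Since $K$ lies between a constant and $\ell^3$, we have $\ell_\delta\sim\ell$. Let $\Pi$ be the measure $du\,dg\,\gamma(d\Delta)$ on $\{0<g<u<\min(1,g+\Delta)\}$. For $w$ in \eqref{eq:w}, let
\[
\bar w(u)=\int\!\!\int_{(u-\Delta)_+}^uw\,dg\,\gamma(d\Delta).
\]

\begin{lemma}
(i) $0\le1-\bar w(u)\le\min(1,C\delta/u)$.

(ii) $\int w^2d\Pi\sim\Gamma$. There are sets $\mathcal C_N$ with $\int_{\mathcal C_N}w^2d\Pi\sim\Gamma$ on which $u+m\Delta\to0$ uniformly and, for large $N$, $w\le\sqrt{NK}$.
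\end{lemma}

\noindent\emph{Proof.} For date checks, $\bar w(u)=\one_{u>\delta}$ and
\[
\int w^2d\Pi=\int_\delta^1\frac{du}{\min(u,\ell^{-1/2})}\sim\ell .
\]
Take $\mathcal C_N=\{\ell^3\delta\le u\le\ell^{-2}\}$.

For status checks, put $A(v)=\int_{(v-1)_+}^v\omega$. Substituting $v=u/\Delta$ gives
\[
\bar w(u)=\frac1\kappa\int_\delta^\infty A(u/\Delta)\frac{d\Delta}\Delta
=\frac1\kappa\int_0^{u/\delta}A(v)\frac{dv}v .
\]
By Fubini's theorem,
\[
\int_0^\infty A(v)\frac{dv}v=\int_0^\infty\omega(x)\int_x^{x+1}\frac{dv}v\,dx=\int_0^\infty\omega^2=\kappa .
\]
Since $A(v)\le2/v$ for $v\ge2$, (i) follows.

For fixed $\Delta$, drop the restriction $u<1$. Then \eqref{eq:kappa} gives $\iint w^2du\,dg=\ell_\delta^2(1+\Delta)^2/\kappa$. So the range $\Delta\le1$ contributes at most
\[
\frac{\ell_\delta}\kappa\int_\delta^1\frac{1+\Delta}\Delta\,d\Delta\sim\frac{\ell^2}\kappa=\Gamma .
\]
Because $u,g<1$, the range $\Delta>1$ contributes at most $C\ell\int_1^\infty(1+\log\Delta)^2\Delta^{-2}d\Delta=O(\ell)$. Take
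\[
\mathcal C_N=\{\ell^3\delta\le\Delta\le\ell^{-2},\ \ell^{-1}\le g/\Delta\le\ell\}.
\]
Here $u+m\Delta\le(\ell+1+m)\ell^{-2}\to0$, so the restriction $u<1$ is vacuous. The same calculation then gives $\int_{\mathcal C_N}w^2d\Pi\sim\Gamma$. Finally, $w\le C\sqrt{NK}(\log\ell)/\ell$ on $\mathcal C_N$. \hfill$\square$

\medskip
Below, population quantities are those of $P_N$. They converge uniformly to those of $P_0$. Put $r_N^2=(1+\Gamma/K)/N$. In Steps 1--3 we fix a stratum and drop its subscript.

\medskip\noindent\emph{Step 1: the number of checks.} The expected number of burst checks that find an entrant on the regimen is
\[
\frac Km\sum_{j=0}^m\int\!\!\int_0^1\rho(t-j\Delta)S(t)\,dt\,\gamma(d\Delta)=K\Big\{\int_0^1\rho S+o(1)\Big\},
\]
because $m\to\infty$ and $m\Delta\to0$ in $\gamma$-probability. At most one check finds the entrant off the regimen. The probability that a burst supplies it is at most the expected number of bursts with a time in $(0,1)$. That number is at most $C(K/m)\int\{1+m(\Delta\wedge1)\}\gamma(d\Delta)=o(K)$. Single checks add at most $K_0=o(K)$.

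\medskip\noindent\emph{Step 2: the noise in $W$.} Suppose $R<T\le1$. A burst brackets the departure for at most one $j$. Campbell's formulas for Poisson sums, with the substitution $x=T-g-j\Delta$, give $E(W\mid X)=\bar w(u)$ and
\[
\Var(W\mid X)=\frac1K\int\!\!\int_{(u-\Delta)_+}^uw^2\,\frac1m\sum_{j=1}^m\frac1{\rho(T-g-j\Delta)}\,dg\,\gamma(d\Delta).
\]
Let $\zeta=\{W-E(W\mid X)\}/S(T)$ on $\{R<T\le1\}$, and $\zeta=0$ otherwise. Multiply the last display by $f(t-u,t)/S(t)^2$ and integrate over $0<u<t\le1$. Under $P_0$, $f$ is uniformly continuous and $f(t,t)=S(t)\lambda(t)\nu(t,t)$. Lemma 3(ii) therefore gives, for an entrant,
\begin{equation}\label{eq:zeta}
E\zeta^2=\frac\Gamma K\Big\{\int_0^1\frac{\lambda(t)\nu(t,t)}{S(t)\rho(t)}\,dt+o(1)\Big\},
\end{equation}
with the integral evaluated at $P_0$.

Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is the centered contribution of the bursts in $\mathcal C_N$. Given $X$, $\zeta'$ is a centered Poisson sum of nonnegative jumps. The jumps are at most $C\sqrt{N/K}$, and their total has mean at most $C$. So $\Var(\zeta'\mid X)\le C\sqrt{N/K}$, and the conditional fourth cumulant is at most $C(N/K)\Var(\zeta'\mid X)$. Together with Lemma 3(ii), this yields
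\begin{equation}\label{eq:four}
E\zeta''^2=o(\Gamma/K),\qquad E\zeta'^4\le C\frac NK\frac\Gamma K=o\{N(\Gamma/K)^2\}.
\end{equation}

\medskip\noindent\emph{Step 3: expansion of $\hat M$.} Let $n$ be the number of entrants. Let $G$ be the event that $n\ge Np/2$, that each bin contains at most $Cnb$ of the times $R_i\wedge T_i$, and that $\sup|\hat S-S|\le N^{-1/5}$. Both $Nb$ and $NK_0b$ equal $N^{1/2+o(1)}$. Chernoff bounds and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality thus give $P(G^c)=O(N^{-2})$. The event $G$ does not involve the bursts. We show that
\begin{equation}\label{eq:expand}
\hat M-M=\frac1n\sum_i(\xi_i-\zeta_i)+\mathrm{Rem},\qquad E(\mathrm{Rem}^2\one_G)=o(r_N^2).
\end{equation}

Condition on the set of entrants. Let $S_n$ be the empirical survival function of $R\wedge T$. Let $F_n$ be the empirical subdistribution of deaths on the regimen, and let $dF=f^\circ dt$. With $I_i=\one_{R_i<T_i\le1}$, \eqref{eq:Mhat} reads
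\begin{equation}\label{eq:split}
\hat M=\int\frac{dF_n}{\hat S}+\frac1n\sum_{i:\,T_i\le1}\frac{I_i-W_i}{\hat S(T_i)} .
\end{equation}

Consider the second term. By Lemma 3(i), $I_i-E(W_i\mid X_i)$ lies in $[0,1]$ and has mean at most $C\delta\ell=C(NK)^{-1/2}$. Its average therefore has second moment $o(r_N^2)$. The variables $W_i-E(W_i\mid X_i)$ are independent and centered given the complete data and the single checks. Replacing $\hat S$ by $S$ in their contribution thus causes an error with second moment $O\{N^{-2/5}\Gamma/(NK)\}$ on $G$. So the second term is $-n^{-1}\sum\zeta_i$, up to a remainder of the required size.

For the first term of \eqref{eq:split}, on $G$,
\[
\int\frac{dF_n}{\hat S}=\int\frac{dF_n}S-\int\frac{\hat S-S}{S^2}\,dF_n+O\Big\{\int(\hat S-S)^2dF_n\Big\}.
\]
Let $\bar S_n$ be the average of $S_n$ over each bin, and write
\[
\hat S-S=(\hat S-\bar S_n)+(\bar S_n-S_n)+(S_n-S).
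\]
\begin{itemize}
\item Given the complete data, the values of $nK_0b\hat S$ on different bins are independent Poisson variables with means $nK_0b\bar S_n$. On $G$ each bin has $F_n$-mass at most $Cb$. So the linear term in $\hat S-\bar S_n$ has second moment $O\{1/(NK_0)\}$ on $G$. By Jensen's inequality, the quadratic term has second moment $O\{(NK_0b)^{-2}\}$, which is of the same order.
\item On $G$, $|\bar S_n-S_n|\le Cb$, and $b^2\le1/(NK_0)$.
\item Both $\sup(S_n-S)^2$ and the degenerate V-statistic $\int(S_n-S)S^{-2}d(F_n-F)$ have second moment $O(N^{-2})$.
\end{itemize}
Here $1/(NK_0)=\sqrt\ell/(NK)=o(r_N^2)$. What remains is
\[
\int\frac{dF_n}S-\int\frac{S_n-S}{S^2}\,dF=M+\frac1n\sum_i\xi_i .
\]
This proves \eqref{eq:expand}.

\medskip\noindent\emph{Step 4: the quantile.} Write $q_N=q(P_N)$. By \eqref{eq:expand} and the delta method applied to \eqref{eq:g},
\begin{equation}\label{eq:lin}
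\hat H(q_N)-H(q_N)=\frac1N\sum_{i=1}^N\Big\{\varphi_{q_N}(X_i)+\sum_{c\text{ entered}}\frac{d_c}{p_c}\zeta_{ic}\Big\}+o_P(r_N).
\end{equation}
The $\zeta_{ic}$ are centered given $X_i$, and at most one of them is nonzero. By \eqref{eq:zeta}, each summand has variance asymptotic to $V+B_\rho^2\Gamma/K$. Since $\varphi_{q_N}$ is bounded, \eqref{eq:four} allows us to discard $\zeta''$ and apply Lyapunov's central limit theorem.

The function $\hat H$ is a finite combination of empirical survival functions, with coefficients estimated at rate $r_N$. By equicontinuity of the empirical process, $(\hat H-H)(y)=(\hat H-H)(q_N)+o_P(r_N)$ uniformly on any shrinking neighborhood of $q_N$. Monotonicity of $\hat H$ then gives
\begin{equation}\label{eq:bahadur}
\hat q-q_N=\{\hat H(q_N)-H(q_N)\}/h+o_P(r_N),
\end{equation}
and asymptotic normality follows.

It remains to show that $(\hat q-q_N)^2/r_N^2$ is uniformly integrable. Since $|\hat q-q_N|\le2$, events of probability $O(N^{-2})$ can be ignored. The slope of $H$ is bounded away from zero near $q_0$, so $|\hat q-q_N|\le C\sup|\hat H-H|$. This is at most a constant times the sum of the $|\hat M_c-M_c|$ and the Kolmogorov distances of the empirical covariate and outcome laws. By the DKW inequality, those distances have fourth moments $O(r_N^4)$. By \eqref{eq:four} and \eqref{eq:expand}, on $G$ each $\hat M_c-M_c$ is the sum of a term with fourth moment $O(r_N^4)$ and a term with second moment $o(r_N^2)$. Uniform integrability follows. \hfill$\square$

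\subsection{Proofs of Theorems 3 and 4: the minimax risk}

\noindent\emph{Upper bound.} Replacing $K$ by $\min(K,\ell^3)$ changes $\sigma_N^2$ by a factor $1+o(1)$. For small $\varepsilon>0$, take $\rho_c=(1-2\varepsilon)\rho_c^*+\varepsilon/J$. Then $\sum_cp_c\int\rho_cS_c\le1-\varepsilon$ and $B_\rho^2\le B^2/(1-2\varepsilon)$. Theorem 2 holds along every sequence $P_N\in\U_{\eta_N}$ with $\eta_N\to0$. By a diagonal argument, for all small $\eta$ and large $N$, the design has budget $K$ over $\U_\eta$ and maximal risk at most $\sigma_N^2/\{(1-3\varepsilon)Nh^2\}$. Let $\varepsilon\to0$.

\medskip\noindent\emph{Lower bound.} We treat both theorems at once, with $\alpha=0$ for Theorem 3. Fix $\eta>0$ and any designs with budget $K$. Passing to subsequences, we may assume that $K\le\ell^3$ for all $N$ or that $K>\ell^3$ for all $N$. In the second case the claimed bound is the complete-data bound, and the argument below applies with $s=\varphi$ and $\sigma^2=V$. So let $K\le\ell^3$.

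\medskip\noindent\emph{Step 1: the submodel.} Let
\[
\delta_0=\big(\ell^2/\sqrt{NK}\big)^{1/(\alpha+1)},\qquad\delta_1=\ell^{-2}.
\]
Take a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. The function $\chi(u)=\psi(u/\delta_0)\{1-\psi(2u/\delta_1)\}$ vanishes outside $[\delta_0,\delta_1]$, and
\[
\ell_*=\int\chi(u)\frac{du}u\sim\frac\ell{\alpha+1}.
\]
Let $z$ be the transfer score with
\[
e_c(r,t)=S_c(t)\sqrt{\lambda_c(t)\nu_c(t,t)}\ \psi(t/\delta_1)\,\frac{\chi(t-r)}{t-r}.
\]
Let $\kappa_N=\kappa$ for status checks and $\kappa_N=\ell_*$ for date checks. Define
\[
\beta=\frac{B\ell_*}{\kappa_NK},\qquad s=\varphi+\beta z,\qquad
\sigma^2=V+\beta\ell_*B=V+\beta^2\kappa_NK,\qquad\theta_0=\frac\ell{\sigma\sqrt N}.
\]
Then $\sigma^2\sim V+B^2\Gamma_{N,\alpha}/K$.

We have $\theta_0\to0$, $\theta_0\beta\le\ell/\sqrt{NK}=\delta_0^{\alpha+1}/\ell$, and $|z|\le C/\delta_0$. So $\theta_0\sup|s|\to0$, and $P_\theta\in\U_\eta$ for $|\theta|\le\theta_0$ and large $N$. Under $P_\theta$, the functions $p_cf_c$ and $p_cf_c^\circ$ change by
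\[
\theta p_c(f_c\varphi+\beta e_c)\qquad\text{and}\qquad
\theta p_c\Big(f_c^\circ\varphi-\beta\int e_c\,dr\Big).
\]
In Theorem 4, $\varphi$ is a fixed smooth function of the event times on each of these two events. Both $e_c$ and $\int e_c\,dr$ have $C^\alpha$ norm $O(\delta_0^{-\alpha-1})$. So both changes tend to zero in $C^\alpha$, and $P_\theta\in\U^\alpha_\eta$ for large $N$.

\medskip\noindent\emph{Step 2: the derivative of the target.} Uniformly for $|\theta|\le\theta_0$ and $y\to q_0$, we have $E_0(\varphi_{y,\theta}\varphi)=V+o(1)$. Since $t-r\le\delta_1\to0$ on the support of $e_c$, Lemma 1 gives $E_0(\varphi_{y,\theta}z)=\{1+o(1)\}\ell_*B$. By \eqref{eq:grad},
\begin{equation}\label{eq:deriv}
\partial_\theta q_\theta=\{1+o(1)\}\,\sigma^2/h .
\end{equation}

\medskip\noindent\emph{Step 3: the information per check.} Consider the term of \eqref{eq:z2} for the check at $t_j$. Put $g=t-t_j$ and $\Delta=\min(t_j-t_{j-1},\delta_1)$. Only $g<\delta_1$ contributes. The hazards are uniformly continuous and positive, so
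\begin{align*}
e_{cj}(t)^2&\le\{1+o(1)\}\,S_c(t_j)f_c(t_j,t_j)\log^2(1+\Delta/g),\\
f_{cj}(t)&\ge\{1-o(1)\}\,\Delta\,f_c(t_j,t_j),
\end{align*}
uniformly over all choices of check times. By \eqref{eq:kappa}, the first integral in \eqref{eq:z2} is at most $\{1+o(1)\}\kappa S_c(t_j)$. With date checks it is at most
\[
\{1+o(1)\}S_c(t_j)\int_0^\infty\!\!\int_g^\infty\frac{\chi(u)^2}{u^2}\,du\,dg\le\{1+o(1)\}\,\ell_*S_c(t_j).
\]
The second integral in \eqref{eq:z2} is at most $C\int_0^{\delta_1}\log^2(\delta_1/g)\,dg=O(\delta_1)$. The integral in \eqref{eq:z1} is at most $C\int_0^{\delta_1}\log(\delta_1/g)\,dg=O(\delta_1)$. Since $S_c$ is bounded below, summing over checks and strata gives
\[
E^{(i)}\bar z_i^2\le\{1+o(1)\}\kappa_Nk_i,\qquad E^{(i)}|\bar z_i|\le C\delta_1k_i .
\]
By Jensen's inequality $E^{(i)}\bar\varphi_i^2\le V$, and $\bar\varphi_i$ is bounded. Hence
\[
E^{(i)}\bar s_i^2\le V+C\beta\delta_1k_i+\{1+o(1)\}\beta^2\kappa_Nk_i .
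\]
The cross term is negligible, because $\beta\delta_1K\le\sigma\delta_1\sqrt K\le\sigma\ell^{-1/2}=o(\sigma^2)$. So \eqref{eq:info} yields
\begin{equation}\label{eq:total}
\sup_{|\theta|\le\theta_0}I(\theta)\le\{1+o(1)\}N\sigma^2 .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} The prior information is $\pi^2/\theta_0^2=\pi^2N\sigma^2/\ell^2=o(N\sigma^2)$. Substituting \eqref{eq:deriv} and \eqref{eq:total} into \eqref{eq:vt} shows that the maximal risk is at least $\{1-o(1)\}\sigma^2/(Nh^2)$. The $o(1)$ term does not depend on the design or the estimator. \hfill$\square$

\subsection{Proofs of Corollaries 1 and 2}

\noindent\emph{Corollary 1.} Label the strata by regimen. A participant enters strata of at most one regimen. For the upper bound, subtract the expansions \eqref{eq:lin} and \eqref{eq:bahadur} for the two regimens. The resulting variance is that of Theorem 2, with $h=1$, with $\varphi$ replaced by $\varphi^{(1)}/h^{(1)}-\varphi^{(0)}/h^{(0)}$, and with $d_c$ replaced by $d_c/h^{(a)}$ in the strata of regimen $a$. Optimizing $\rho$ over all strata replaces $B$ by $B^{(1)}/h^{(1)}+B^{(0)}/h^{(0)}$.

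For the lower bound, make the same replacements in Appendix A.4 and take $z=z^{(1)}-z^{(0)}$. The score $z^{(a)}$ does not affect the other regimen's g-formula, so Step 2 gives the derivative $\{1+o(1)\}\sigma^2$. The two scores are supported on disjoint observed events, so the bounds of Step 3 add over the strata as before. \hfill$\square$

\medskip\noindent\emph{Corollary 2.} Estimate $\iota$ by the average of $\one_{R\le1<T}+W$. By Lemma 3(i), the bias is $O\{(NK)^{-1/2}\}$. By the calculation leading to \eqref{eq:zeta}, each summand has variance asymptotic to
\[
\iota(1-\iota)+\frac\Gamma K\int_0^1\frac{S(t)\lambda(t)\nu(t,t)}{\rho(t)}\,dt .
\]
Subject to $\int\rho S=1$, the choice $\rho(t)\propto\sqrt{\lambda(t)\nu(t,t)}$ gives the stated risk.

For the lower bound, use Appendix A.4 with $h=1$, $\varphi=\one_{R<T\wedge1}-\iota$, and $B=\int_0^1S(t)\sqrt{\lambda(t)\nu(t,t)}\,dt$. The target is linear in $P$, and its derivative along $z$ is $\iint e\sim\ell_*B$. Steps 1, 3, and 4 are unchanged. \hfill$\square$

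\end{document}
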